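# Solving nonlinear equations with an unknown preconditioner in an arbitrary norm: evaluation bounds under weak center conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $x\mapsto x-Pf(x)$ contracts towards a zero of $f$ with factor $q<1$, in a given but arbitrary norm on $R^n$, for some unknown matrix $P$ with condition number at most $\kappa$. If this holds within distance $3r/(1-q)$ of a starting point whose error is at most $r$, then $O(n^3\ln(2\kappa r/((1-q)\varepsilon)))$ values of $f$ locate the zero to accuracy $\varepsilon\le r$. The method is a bisection based on Borsuk's antipodal theorem. Under the integrated form of the center Lipschitz condition with constant $L$, its convergence ball has radius at least $1/(2L)$ in every norm, and $2^{-|1-2/p|}/L$ in $\ell_p$, $1\le p\le\infty$. For this integrated condition the $\ell_p$ radius is exact: beyond it, exponentially many evaluations are needed, even with derivatives and randomization. These bounds count evaluations only. For the smaller radius $1/(6L)$, given bounds on the scaling and subgradients of the norm and its dual, an inexact Newton-like method also has polynomial arithmetic cost.

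*MSC:* 65H10; 65Y20

*Keywords:* Systems of nonlinear equations; Center Lipschitz condition; Convergence ball; Unknown preconditioner; Borsuk's theorem

## 1. Introduction

Let $f$ map a subset of $R^n$ into $R^n$, and let $x^*$ be a solution of

$$f(x)=0. \tag{1.1}$$

Throughout, $\|\cdot\|$ stands for an arbitrary vector norm and for the matrix norm that it induces. We write $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$ and $\rho(x)=\|x-x^*\|$. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$.

Inexact Newton-like methods take steps $\Delta_k$ with $B_k\Delta_k=-f(x_k)+r_k$ and $\|P_kr_k\|\le\theta_k\|P_kf(x_k)\|$ (see [6,15]). Building on Wang [20], Chen and Li [2] gave explicit convergence balls for them in any norm; see [7] for a later analysis by majorants. The weakest hypothesis in [2] is the center Lipschitz condition

$$\|f'(x^*)^{-1}f'(x)-I\|\le\int_0^{\rho(x)}L(u)\,du. \tag{1.2}$$

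For constant $L$, exact Jacobians and zero residuals, their radius is $2/(5L)$ (see also [21]). These results require a matrix $B_k$ that is already close to the Jacobian in the chosen norm.

Integration of (1.2) gives, with $P=f'(x^*)^{-1}$,

$$\|x-x^*-Pf(x)\|\le\Omega(\rho(x)),\qquad \Omega(t)=\int_0^tL(u)(t-u)\,du. \tag{1.3}$$

We call (1.3), with any invertible $P$, the *weak center condition*. It says that a good preconditioner exists, without supplying one. It does not even require continuity away from $x^*$. Two questions arise. Is the existence of $P$ enough to solve (1.1) with few evaluations? And how large can the convergence ball be when all methods are allowed? Traub and Woźniakowski [19] studied the second question for interpolatory iterations.

When $P$ is known, the task is to find the fixed point of a contraction. Simple iteration takes about $(1-q)^{-1}\ln(r/\varepsilon)$ steps, and deterministic methods cannot improve on its rate uniformly in the dimension (see [11]). Evaluation bounds polynomial in $n$ and logarithmic in the other parameters were obtained by Sikorski, Tsay and Woźniakowski [18] for the Euclidean norm. Chen, Li and Yannakakis [3] obtained them for the maximum norm, and Haslebacher, L ill, Schnider and Weber [9] for all $\ell_p$ norms. The last two papers use Brouwer's theorem to find an evaluation point that rules out a definite share of the candidate solutions. We take this scheme from them. It is a form of the halving algorithm [14].

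When $P$ is unknown, a single nonzero value $f(x)$ does not indicate in which direction $x^*$ lies, and the boundary condition needed for Brouwer's theorem is lost. Methods that learn a matrix while iterating, such as those in [12,13], are analysed in the Euclidean norm and assume monotonicity or a good initial matrix. Passing to a Euclidean norm can multiply the contraction factor by $\sqrt n$.

In this paper we use a boundary condition that does not involve $P$: the values of $f$ at opposite points of a suitable sphere never point in the same direction. Borsuk's theorem then yields a bisection method, with the following results.

- In every norm, a map that contracts towards $x^*$ on a large enough ball after an unknown preconditioning can be solved with polynomially many evaluations. The dependence on $\operatorname{cond}(P)$ and $1/(1-q)$ is logarithmic (Theorem 3.2).
- Under (1.3) with constant $L$, the method has radius $1/(CL)$, where $C\in[1,2]$ is a geometric constant of the norm (Theorem 3.3 and Corollary 4.1).
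- For (1.3) with constant $L$, this radius is the exact threshold between polynomial and exponential evaluation cost in every $\ell_p$ (Theorem 5.1).

Unless stated otherwise, cost means the number of evaluations.

## 2. Preliminaries

The function $L$ is always positive and nondecreasing. The first lemma is contained in [2, Lemmas 2.2 and 2.4].

**Lemma 2.1.** *The quotient $\Omega(t)/t^2$ is nondecreasing. If $f$ is continuously differentiable and satisfies (1.2) in a ball about $x^*$, then (1.3) holds there with $P=f'(x^*)^{-1}$.*

**Proof.** We have $\Omega(t)/t^2=\int_0^1L(ts)(1-s)\,ds$. For the second claim, apply (1.2) in

$$Pf(x)-(x-x^*)=\int_0^1\big(Pf'(x^*+\tau(x-x^*))-I\big)(x-x^*)\,d\tau.\qquad\square$$

Let $C\ge1$ be a constant such that

$$\|au+bv\|^2+\|bu-av\|^2\le C(\|u\|^2+\|v\|^2),\qquad u,v\in R^n,\quad a^2+b^2=1. \tag{2.1}$$

The case $a=b$ defines the von Neumann–Jordan constant, which Clarkson [4] computed for $\ell_p$.

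**Lemma 2.2.** *Inequality (2.1) holds with $C=2$ in every norm, and with $C=C_p:=2^{|1-2/p|}$ in $\ell_p$.*

**Proof.** By the triangle and Cauchy–Schwarz inequalities, each term on the left is at most $\|u\|^2+\|v\|^2$.

In $\ell_p$, put $M=\|(u^2+v^2)^{1/2}\|^2$, with the operations taken componentwise. This number is unchanged when $(u,v)$ is replaced by $(au+bv,bu-av)$. For $p\le2$, the reverse Minkowski inequality with exponent $p/2$ and the power mean inequality give

$$\|u\|^2+\|v\|^2\le M\le(\|u\|^p+\|v\|^p)^{2/p}\le2^{2/p-1}(\|u\|^2+\|v\|^2).$$

For $p\ge2$ all three inequalities are reversed. Applying these bounds to both pairs proves the claim. $\square$

Fix $D=\overline B(x_0,R)$. A *model* $h$ consists of a norm $\|\cdot\|_h$, a matrix $P_h$, a point $c_h$ and a positive continuous function $\psi_h$ on $[0,\infty)$. We say that $f$ *fits* $h$ if, for some $\lambda>0$,

$$\|x-c_h-\lambda P_hf(x)\|_h<\psi_h(\|x-c_h\|_h),\qquad\forall x\in D. \tag{2.2}$$

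The *core* of $h$ is the closed set

$$Z_h=\{x\in D:\ \|x-c_h\|_h\le\psi_h(\|x-c_h\|_h)\}.$$

In our applications it is a small neighbourhood of $c_h$.

The model is *admissible* if, with $z=x_0-c_h$,

$$\frac{1+t}2\psi_h(\|w+z\|_h)+\frac{1-t}2\psi_h(\|w-z\|_h)\le\|w+tz\|_h \tag{2.3}$$

whenever $\|w\|=R$ and $|t|\le1$. The matrix $P_h$ does not occur in (2.3).

Put $K_h(x)=\emptyset$ for $x\in Z_h$. For the other points of $D$, put

$$K_h(x)=\{y\in R^n:\ \|x-c_h-\lambda P_hy\|_h<\psi_h(\|x-c_h\|_h)\text{ for some }\lambda>0\}.$$

**Lemma 2.3.** *Let $h$ be admissible.*

(i) *$K_h(x)$ is closed under positive linear combinations and does not contain $0$.*

(ii) *For each $y$, the set $\{x\in D:y\in K_h(x)\}$ is open in $D$.*

(iii) *$K_h(x_0+w)\cap K_h(x_0-w)=\emptyset$ if $\|w\|=R$.*

**Proof.** Outside the core, $K_h(x)$ is the inverse image under $P_h$ of the set of positive multiples of an open ball that does not contain $0$. This gives (i). Part (ii) holds because the core is closed and the defining inequality is strict.

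Suppose that $y$ lies in both sets in (iii). Then there are $\lambda_\pm>0$ with

$$\|z\pm w-\lambda_\pm P_hy\|_h<\psi_h(\|z\pm w\|_h).$$

Put $\beta=\lambda_-/(\lambda_++\lambda_-)$ and $\alpha=1-\beta$. Since $\beta\lambda_+=\alpha\lambda_-$,

$$w+(\beta-\alpha)z=\beta(z+w-\lambda_+P_hy)-\alpha(z-w-\lambda_-P_hy).$$

Taking norms contradicts (2.3) with $t=\beta-\alpha$. $\square$

We use Borsuk's theorem in the following form (see [5, Section 4]).

*If $g:D\to R^n$ is continuous, then either $g$ has a zero, or $g(x_0+w)=\tau g(x_0-w)$ for some $\tau>0$ and $\|w\|=R$.*

Indeed, otherwise $g(x_0+w)-sg(x_0-w)$, $0\le s\le1$, joins $g$ to an odd map without vanishing on the boundary. Then $g$ has odd degree, and hence a zero.

The next lemma is the main tool. It is an analogue of Rado's centerpoint theorem [17]. The partition of unity is used as in Browder [1].

**Lemma 2.4.** *Let $H$ be a finite nonempty set of admissible models. Then there is $x\in D$ such that*

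$$\#\{h\in H:\ y\in K_h(x)\}\le\frac n{n+1}\,\#H,\qquad\forall y\in R^n. \tag{2.4}$$

**Proof.** Suppose not. For each $x\in D$ choose $y_x$ such that $H_x=\{h\in H:y_x\in K_h(x)\}$ omits fewer than $\#H/(n+1)$ models. Then any $n+1$ of the sets $H_x$ have a common element.

By Lemma 2.3(ii), the set

$$U_x=\{x'\in D:\ y_x\in K_h(x')\text{ for all }h\in H_x\}$$

is an open neighbourhood of $x$ in $D$. Take a finite subcover $U_i$, with corresponding $y_i$ and $H_i$, and a subordinate partition of unity $\pi_i$. Apply Borsuk's theorem to $g=\sum_i\pi_iy_i$.

If $g(x)=0$, then by Carathéodory's theorem $0$ is a positive combination of at most $n+1$ vectors $y_i$ with $x\in U_i$. Choose $h$ common to their sets $H_i$. All these vectors lie in $K_h(x)$, contrary to Lemma 2.3(i).

If $g(x_0+w)=\tau g(x_0-w)$, then $0$ lies in the convex hull of

$$\{y_i:\ x_0+w\in U_i\}\cup\{-y_j:\ x_0-w\in U_j\}.$$

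Hence $\sum a_iy_i=\sum b_jy_j$, with positive coefficients and between $1$ and $n+1$ terms in all. Choose $h$ common to the corresponding sets. If one sum is empty, Lemma 2.3(i) is contradicted. Otherwise their common value belongs to $K_h(x_0+w)\cap K_h(x_0-w)$, contrary to Lemma 2.3(iii). $\square$

We also need the usual volume bound. For $0<\delta\le1$, every subset of the unit ball of a $d$-dimensional normed space contains a $\delta$-net of at most $(3/\delta)^d$ points.

## 3. Convergence of the bisection method with unknown preconditioner

Starting from a finite set $H_1$ of admissible models, the method has the following form.

> For $k=1,2,\ldots$, while $H_k$ is nonempty:
>
> 1. Choose $x_k\in D$ satisfying (2.4) for $H_k$, and evaluate $f(x_k)$.
> 2. Set $H_{k+1}=\{h\in H_k:\ f(x_k)\in K_h(x_k)\}$.
>
> Return the point $\hat x$ among the $x_k$ at which $\|f\|$ is smallest.

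**Theorem 3.1.** *Suppose $H_1$ consists of $N$ admissible models and $f$ fits one of them, $h$. Then the method stops after at most $1+(n+1)\ln N$ evaluations, and some $x_k$ lies in $Z_h$.*

**Proof.** The $k$th evaluation is made only if $1\le\#H_k\le N\exp(-(k-1)/(n+1))$. This gives the bound. The model $h$ is removed at some step. By (2.2), that can happen only at a point of its core. $\square$

In the next theorem both the preconditioner $P$ and a change of variables $S$ in the norm are unknown. The method is given the norm $\|\cdot\|$, the spaces $\mathcal P,\mathcal S$, the point $x_0$ and the numbers $q,r,\mu,\kappa,\varepsilon$.

**Theorem 3.2.** *Let $\mathcal P,\mathcal S$ be linear spaces of $n\times n$ matrices, and let $d=\dim\mathcal P+\dim\mathcal S$. Let $0\le q<1$, $1\le\mu\le\kappa$ and $R=3\mu r/(1-q)$. Suppose $\|x_0-x^*\|\le r$ and there are invertible $P\in\mathcal P$, $S\in\mathcal S$ with $\operatorname{cond}(P)\le\kappa$, $\operatorname{cond}(S)\le\mu$ and*

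$$\|S(x-x^*-Pf(x))\|\le q\|S(x-x^*)\|,\qquad\forall x\in\overline B(x_0,R). \tag{3.1}$$

*Then, for $0<\varepsilon\le r$ and a suitable $H_1$, the method returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ after at most*

$$1+(n+1)(n+d)\ln\frac{400\kappa^7r}{(1-q)^3\varepsilon} \tag{3.2}$$

*evaluations of $f$.*

**Proof.** Put

$$\eta=1-q,\qquad \nu=\frac{\eta^2\varepsilon}{4\kappa^4},\qquad\delta=\frac \nu{11\kappa^2R}.$$

Take $\delta$-nets of the sets

$$\{M\in\mathcal P:\|M\|=1,\ \|M^{-1}\|\le\kappa\},\qquad\{M\in\mathcal S:\|M\|=1,\ \|M^{-1}\|\le\mu\},$$

and a $\delta r$-net of $\overline B(x_0,r)$. Each triple $(P',S',c)$ from these nets defines a model by

$$P_h=P',\qquad\|v\|_h=\|S'v\|,\qquad c_h=c,\qquad\psi_h(t)=qt+\nu.$$

There are at most $(3/\delta)^{n+d}$ models, and $3/\delta\le396\kappa^7r/(\eta^3\varepsilon)$.

Every model is admissible. Indeed, $\|w\|_h\ge R/\mu=3r/\eta$ and $\|z\|_h\le r$. So the right side of (2.3) exceeds the left side by at least

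$$\|w\|_h-r-q(\|w\|_h+r)-\nu\ge r-\nu\ge0.$$

Next we show that $f$ fits one of the models. We may assume $\|S\|=1$. With $\lambda=\|P\|$, condition (3.1) gives

$$\frac\eta\kappa\rho(x)\le\|SPf(x)\|\le\lambda\|f(x)\|\le\kappa^2\|SPf(x)\|\le2\kappa^2\rho(x),\qquad x\in D. \tag{3.3}$$

Let $h$ be the model whose entries are nearest to $P/\lambda$, $S$ and $x^*$. For $x\in D$ write

$$E=x-x^*-Pf(x),\qquad E'=x-c-\lambda P'f(x).$$

Since $\rho(x)\le2R$, we have

$$\|E\|\le2\kappa R,\qquad\|E'-E\|\le5\kappa^2R\delta,\qquad\|S(x-x^*)\|\le\|x-c\|_h+3R\delta.$$

Consequently

$$\|E'\|_h\le\|SE\|+\delta\|E\|+\|E'-E\|\le q\|x-c\|_h+10\kappa^2R\delta<\psi_h(\|x-c\|_h).$$

Theorem 3.1 now gives (3.2) and a point $x_k\in Z_h$. At this point $\eta\|x_k-c\|_h\le \nu$, so $\rho(x_k)\le\kappa \nu/\eta+\delta r\le2\kappa \nu/\eta$. By (3.3) and the choice of $\hat x$,

$$\rho(\hat x)\le\frac{2\kappa^3}\eta\rho(x_k)\le\frac{4\kappa^4\nu}{\eta^2}=\varepsilon.\qquad\square$$

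Under (1.3) the contraction is lost far from $x^*$, so $R$ can no longer be taken large. The geometry of the norm then enters the radius.

**Theorem 3.3.** *Let $C$ satisfy (2.1), and let $R>0$ satisfy*

$$\frac C{2R}\int_0^{2R}L(u)(2R-u)\,du\le1. \tag{3.4}$$

*Suppose (1.3) holds in $B(x^*,2R)$ for an unknown $P$ with $\operatorname{cond}(P)\le\kappa$, and $\|x_0-x^*\|\le(1-\eta)R$. Here $\kappa$ and $\eta\in(0,1)$ are given. Then, for $0<\varepsilon\le R$ and a suitable $H_1$, the method returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ after at most*

$$1+n(n+1)^2\ln\frac{288\kappa^2R}{\eta^2\varepsilon} \tag{3.5}$$

*evaluations of $f$.*

**Proof.** Put

$$r=(1-\eta)R,\qquad \nu=\frac{\eta^2\varepsilon}{12\kappa},\qquad\delta=\frac \nu{8\kappa R}.$$

Lemma 2.1 and (3.4) give

$$\Omega(t)\le\frac{t^2}{2CR}\le\Big(1-\frac\eta2\Big)t,\qquad0\le t\le R+r. \tag{3.6}$$

Thus, with $\lambda=\|P\|$,

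$$\frac\eta2\rho(x)\le\lambda\|f(x)\|\le2\kappa\rho(x),\qquad x\in D. \tag{3.7}$$

All models have the norm $\|\cdot\|$ and the function $\psi(t)=t^2/(2CR)+\nu$. The matrix $P_h$ runs over a $\delta$-net of the matrices of norm $1$. The point $c_h$ runs over a $\delta R$-net of $\overline B(x_0,r)$. There are at most $(3/\delta)^{n^2+n}$ models.

To check (2.3), put $\beta=(1+t)/2$, $\alpha=(1-t)/2$ and $m=w+tz$. Apply (2.1) with $a=\sqrt\beta$, $b=\sqrt\alpha$, $u=m$ and $v=2\sqrt{\alpha\beta}\,z$. This gives

$$\beta\|w+z\|^2+\alpha\|w-z\|^2\le C\big(\|m\|^2+(1-t^2)r^2\big).$$

Since $(\|m\|-R)^2\le t^2r^2$, the last bracket is at most $2R\|m\|-R^2+r^2$. The left side of (2.3) is therefore at most

$$\|m\|-\frac{R^2-r^2}{2R}+\nu\le\|m\|-\frac{\eta R}2+\nu\le\|m\|.$$

So every model is admissible.

Let $h$ be the model nearest to $(P/\lambda,x^*)$. For $x\in D$ we have $\rho(x)^2\le\|x-c_h\|^2+4\delta R^2$. By (3.6) and (3.7),

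$$\|x-c_h-\lambda P_hf(x)\|\le\frac{\rho(x)^2}{2CR}+5\kappa R\delta\le\frac{\|x-c_h\|^2}{2CR}+7\kappa R\delta.$$

Hence $f$ fits $h$, and Theorem 3.1 gives (3.5) and a point $x_k\in Z_h$. By (3.6), $\|x_k-c_h\|\le2\nu/\eta$, so $\rho(x_k)\le3\nu/\eta$. Finally (3.7) gives $\rho(\hat x)\le(4\kappa/\eta)\rho(x_k)\le\varepsilon$. $\square$

**Remark 3.1.** In Theorem 3.2 one always has $d\le2n^2$. For unknown diagonal scalings $d=2n$, and the factor before the logarithm is $O(n^2)$. This is the order obtained in [9] for contractions of a cube in $\ell_p$ with $P=S=I$.

## 4. Applications

For constant $L$, equality holds in (3.4) when $R=1/(CL)$. Lemma 2.2 therefore gives the following result.

**Corollary 4.1.** *Suppose $L$ is constant. Then Theorem 3.3 applies with*

$$R=\frac1{2L}\quad\text{in every norm},\qquad R=\frac{2^{-|1-2/p|}}L\quad\text{in }\ell_p. \tag{4.1}$$

Bisection is needed only until the error is of order $R/n$. After that, the usual finite difference Newton method converges at a quadratic rate.

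**Corollary 4.2.** *Under the hypotheses of Theorem 3.3, accuracy $\varepsilon\le R/4$ is reached with*

$$O\big(n^3\ln(2n\kappa/\eta)\big)+(n+1)\lceil\log_2\log_2(R/\varepsilon)\rceil$$

*evaluations of $f$.*

**Proof.** Use Theorem 3.3 to find $u_0$ with $\rho(u_0)\le s_0=R/(10n)$. Take an Auerbach basis $v_1,\ldots,v_n$, that is, a basis of unit vectors whose coordinate functionals have norm $1$. Given $\rho(u_k)\le s_k\le s_0$, define

$$B_kv_i=\frac{f(u_k+s_kv_i)-f(u_k)}{s_k},\qquad u_{k+1}=u_k-B_k^{-1}f(u_k).$$

By (3.6), $\|PB_kv_i-v_i\|\le5s_k/(2R)$. Hence $\|PB_k-I\|\le5ns_k/(2R)\le1/4$, and $B_k$ is invertible. From

$$PB_k(u_{k+1}-x^*)=(PB_k-I)(u_k-x^*)+u_k-x^*-Pf(u_k)$$

we obtain $\rho(u_{k+1})\le s_{k+1}:=4ns_k^2/R$. Thus $4ns_k/R=(2/5)^{2^k}$, which gives the count. $\square$

Lemma 2.4 does not provide a fast way to compute $x_k$. On a smaller ball the arithmetic can also be made polynomial. We use an inexact Newton-like method with scaled residual control, whose scaling matrix is found by the ellipsoid method [8].

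**Theorem 4.1.** *Suppose $L$ is constant, (1.3) holds in $\overline B(x^*,1/(3L))$, and $\|x_0-x^*\|\le1/(6L)$. Let $\kappa\ge2$ be given with $\|P\|,\|P^{-1}\|\le\kappa$ and $\kappa^{-1}\|v\|_2\le\|v\|\le\kappa\|v\|_2$ for all $v$. Count as one operation a real arithmetic operation, a comparison, a square root, a value of $f$, or a subgradient of the norm or of its dual. Then accuracy $\varepsilon<1/(6L)$ is reached in a number of operations polynomial in $n$, $\ln\kappa$ and $\ln(1/(L\varepsilon))$.*

**Proof.** We describe one step from a point $x$ with known bound $\rho(x)\le s\le1/(6L)$. For $\|w\|=1$ put

$$G(w)=\frac{f(x+sw)-f(x-sw)}{2s}.$$

By (1.3),

$$\|PG(w)-w\|\le2Ls\le\tfrac13,\qquad\|Pf(x)\|\le\tfrac{13}{12}s.$$

In particular $\|G(w)\|\le2\kappa$ and $\|f(x)\|\le2\kappa s$. Every matrix $Q$ with $\|Q-P\|\le1/(30\kappa)$ therefore passes the tests

$$\|Qf(x)\|\le\tfrac65s,\qquad\|QG(w)-w\|\le\tfrac25. \tag{4.2}$$

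Both tests are convex in $Q$. Let $Q$ be the center of an ellipsoid of matrices, initially the Frobenius ball of radius $2\sqrt n\kappa^3$ about $0$. Whenever a test fails, make the corresponding central cut and restart the step. The Frobenius ball of radius $1/(30\kappa^3)$ about $P$ is never cut. Each cut multiplies the volume by at most $\exp(-1/(2n^2+2))$. So there are $O(n^4\ln(n\kappa))$ restarts in the whole run.

Begin the step with the first test. If $Q$ is singular, choose a functional $\varphi\ne0$ with $\varphi Q=0$. Otherwise let $\varphi$ be a row of $Q^{-1}$ of largest dual norm. Apply the second test to a unit vector $w$ with $\varphi(w)=\|\varphi\|$. If it passes, then $\frac35\|\varphi\|\le\varphi QG(w)$. Hence $Q$ is invertible and $\|\varphi\|\le4\kappa^2$, so

$$\|PQ^{-1}\|\le4\sqrt n\kappa^4.$$

Now set $y_0=f(x)$ and

$$w_j=\frac{Qy_j}{\|Qy_j\|},\qquad y_{j+1}=y_j-\|Qy_j\|G(w_j),$$

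testing each $w_j$. Stop at the first $J$ with

$$\|Qy_J\|\le\theta\|Qf(x)\|,\qquad\theta=\frac{Ls}{10\sqrt n\kappa^4}.$$

If all tests pass, then $\|Qy_{j+1}\|\le\frac25\|Qy_j\|$. Thus $J=O(\ln(1/\theta))$, $\sum_j\|Qy_j\|\le2s$ and $\|Py_J\|\le Ls^2/2$. The point $x_+=x-\sum_{j<J}Qy_j$ satisfies

$$x_+-x^*=x-x^*-Pf(x)+Py_J+\sum_{j<J}\|Qy_j\|\,(PG(w_j)-w_j).$$

Therefore $\rho(x_+)\le5Ls^2\le\frac56s$. Repeat with the new bound $5Ls^2$ until it is at most $\varepsilon$. $\square$

## 5. Optimality of the convergence ball

In this section we show that the $\ell_p$ radius in (4.1) cannot be enlarged at polynomial cost. A query at $x$ now returns $f(x)$ and all its derivatives, and the method may be randomized. The proof hides the solution in a random direction, a device going back to [16].

**Theorem 5.1.** *Let $1\le p\le\infty$, let $L$ be constant, and suppose $r>2^{-|1-2/p|}/L$. There are $c,\sigma,n_0>0$, depending only on $p$ and $Lr$, with the following property. For $n\ge n_0$ and every method making at most $e^{cn}$ queries, there is a $C^\infty$ map $f$ on $\ell_p^n$ with a zero $x^*$ such that*

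(i) *$\|x_0-x^*\|\le r$ and $\operatorname{cond}(f'(x^*))\le16/\sigma$;*

(ii) *(1.3) holds on $R^n$ with $P=f'(x^*)^{-1}$;*

(iii) *with probability at least $1/2$, the output $\hat x$ satisfies $\|f(\hat x)\|\ge\|f(x_0)\|$ and $\|\hat x-x^*\|\ge\sigma/(2L)$.*

**Proof.** We may assume $x_0=0$, $L=1$ and $r\le2$. Since $C_pr>1$, we can choose $0<\sigma<1/4$ with

$$(1-4\sigma)^2C_p(r-2\sigma)>1+\sigma. \tag{5.1}$$

Put $r_1=r-\sigma$ and $r_2=r-2\sigma$. Then $r_2>1/2$.

We first construct a unit vector $b$, a functional $\varphi$ with $\|\varphi\|=\varphi(b)=1$, and a random unit vector $\zeta$ with $\varphi(\zeta)=0$. For each fixed $x$ with $\|x\|\le8$, they will satisfy

$$\|x+r_1\zeta\|\ge\tfrac14,\qquad\tfrac12\|x+r_1\zeta\|^2\ge C_pr_2|\varphi(x)|, \tag{5.2}$$

except with probability at most $e^{-c_1n}$. Here $c_1>0$ depends only on $p$ and $r$. Let $\xi_1,\xi_2,\ldots$ be independent uniform signs. In this construction $x_i$ denotes a coordinate of $x$.

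*Case $p\le2$.* Put $m=n-1$, $b=(0,\ldots,0,1)$, $\varphi(x)=x_n$ and $\zeta=m^{-1/p}(\xi_1,\ldots,\xi_m,0)$. With $a=r_1m^{-1/p}$,

$$\|x+r_1\zeta\|^p=|\varphi(x)|^p+\sum_{i\le m}|x_i+a\xi_i|^p.$$

Replacing $x_i$ by the nearest point of $[-a,a]$ does not increase its term. The new terms are independent, lie in $[0,(2a)^p]$, and have mean at least $a^p$. By Hoeffding's inequality [10],

$$\|x+r_1\zeta\|^p\ge|\varphi(x)|^p+r_2^p, \tag{5.3}$$

except with probability at most $\exp(-2m(r_1^p-r_2^p)^2/(2r_1)^{2p})$. The arithmetic–geometric mean inequality now gives (5.2).

*Case $p>2$.* Put $m=\lfloor n/2\rfloor$ and

$$b=(2m)^{-1/p}(1,\ldots,1),\qquad\zeta=(2m)^{-1/p}(\xi_1,-\xi_1,\ldots,\xi_m,-\xi_m).$$

These vectors have $2m$ entries, followed by a zero if $n$ is odd. Define

$$\varphi(x)=(2m)^{1/p-1}\sum_{i\le2m}x_i,\qquad T=(2m)^{1/p-1}\sum_{j\le m}\xi_j(x_{2j-1}-x_{2j}).$$

By Hölder's inequality, the squares of the coefficients of the $\xi_j$ sum to at most $\|x\|^2/m\le64/m$. Hoeffding's inequality gives $T\ge-\sigma$, except with probability at most $\exp(-\sigma^2m/128)$.

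Sum $x_i+r_1\zeta_i$ over the $m$ indices at which $\zeta_i$ has the sign of $\varphi(x)$, choosing either sign if $\varphi(x)=0$. The sum has modulus $\frac12(2m)^{1-1/p}\big||\varphi(x)|+T+r_1\big|$. It is also at most $m^{1-1/p}\|x+r_1\zeta\|$ in modulus. So, when $T\ge-\sigma$,

$$\|x+r_1\zeta\|\ge2^{-1/p}(|\varphi(x)|+r_2),$$

and (5.2) follows again.

Now put $z=\sigma b+r_1\zeta$ and $x^*=-z$. Then $\|z\|\le r$ and $\varphi(z)=\sigma$. Define

$$f_0(x)=x-\varphi(x)b+b,\qquad P_zy=y+\varphi(y)(z-b).$$

The map $f_0$ does not depend on $z$, and

$$\|f_0(x)\|\ge\varphi(f_0(x))=1=\|f_0(0)\|,\qquad P_zf_0(x)=x+z-\varphi(x)b. \tag{5.4}$$

Moreover $P_z^{-1}y=y-\varphi(y)(z-b)/\sigma$, so $\operatorname{cond}(P_z)\le16/\sigma$.

Consider the closed sets

$$F_z=\{x:\tfrac12\|x+z\|^2\le|\varphi(x)|\},\qquad W_z=\{x:\tfrac12\|x+z\|^2\le(1+\sigma)|\varphi(x)|\}.$$

Since $\varphi(z)\ne0$, the point $x^*$ is interior to $F_z$, and $\varphi$ does not vanish on $F_z$. Hence $F_z$ lies in the interior of $W_z$. Choose a $C^\infty$ function $\chi_z:R^n\to[0,1]$ equal to $0$ on $F_z$ and to $1$ outside $W_z$. Set

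$$f_z(x)=P_z^{-1}\big(x+z-\chi_z(x)\varphi(x)b\big).$$

Then $f_z(x^*)=0$, $f_z'(x^*)=P_z^{-1}$ and

$$\|x-x^*-P_zf_z(x)\|=\chi_z(x)|\varphi(x)|\le\tfrac12\|x-x^*\|^2.$$

So (i) and (ii) hold. By (5.4), $f_z=f_0$ on the open complement of $W_z$, which contains $0$.

We claim that each fixed $x$ lies in $W_z$ with probability at most $e^{-c_1n}$. If $\|x\|>8$, then $\frac12(\|x\|-2)^2>2\|x\|$, so $x\notin W_z$. If $\|x\|\le8$ and (5.2) holds, then

$$\|x+z\|\ge(1-4\sigma)\|x+r_1\zeta\|>0,$$

and (5.1) gives $x\notin W_z$. This proves the claim.

Fix the random choices of the method and answer its queries from $f_0$. Its queries and output form at most $e^{cn}+1$ points, independent of $z$. For $c=c_1/2$ and large $n$, they all avoid $W_z$ with probability at least $1/2$. In that event the run on $f_z$ is the same. By averaging, there is one $z$ for which $\hat x\notin W_z$ with probability at least $1/2$ over the method's choices.

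For such an output, (5.4) gives $\|f_z(\hat x)\|\ge\|f_z(0)\|$. Also $\frac12\rho(\hat x)^2\ge|\varphi(\hat x)|\ge\sigma-\rho(\hat x)$, so $\rho(\hat x)\ge\sigma/2$. This proves (iii). $\square$

**Remark 5.1.** The factor $1/(1-q)$ in the radius $R$ of Theorem 3.2 is also necessary. Take $p=1$, $S=I$, $r=1$ and $1\le R<q/(1-q)$. In the definitions of $F_z$ and $W_z$, replace $\frac12\|x+z\|^2$ by $q\|x+z\|$, and restrict $f_z$ to $D$. Then (3.1) holds. By (5.3), for each fixed $x$,

$$\|x+z\|\ge|\varphi(x)|+1-3\sigma,$$

except with exponentially small probability. For small $\sigma$ this excludes $x\in W_z$ when $\|x\|\le R$. So exponentially many queries are needed to reduce the residual. With $P$ known, simple iteration would stay in $\overline B(x_0,2r)$.

The following example gives an upper limit for the radius in every norm, even under (1.2).

**Example 5.1.** Choose $b$ and $\varphi$ with $\|b\|=\|\varphi\|=\varphi(b)=1$, and let

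$$f(x)=x-\frac L2\varphi(x)^2b.$$

Both $0$ and $2b/L$ are zeros. The Jacobians there are $I$ and $I-2b\varphi$, and (1.2) holds at each zero with the constant $L$. The point $x_0=b/L$ is at distance $1/L$ from both. Hence no method can guarantee convergence to $x^*$ from that distance.

**Table 1.** Values of $Lr$ for constant $L$

| Norm | Newton's method under (1.2), from [2] | Exact threshold for polynomial evaluation cost under (1.3) |
|---|---|---|
| $\ell_1$, $\ell_\infty$ | $2/5$ | $1/2$ |
| $\ell_{4/3}$, $\ell_4$ | $2/5$ | $1/\sqrt2$ |
| $\ell_2$ | $2/5$ | $1$ |

## 6. Discussion of the assumptions

Conditions (1.3) and (3.1) are affine invariant: replacing $f$ by $Af$ only replaces $P$ by $PA^{-1}$. The bounds depend on this change through $\ln\kappa$, and through $\mathcal P$ if it is a proper subspace.

Under (1.2) and (3.4), one Jacobian removes that dependence. The function $\omega(t)=\int_0^tL(u)\,du$ is convex, so $\omega(R)\le\Omega(2R)/(2R)\le1$ and $\omega((1-\eta)R)\le1-\eta$. Theorem 3.3 then applies to $f'(x_0)^{-1}f$ with $\kappa=2/\eta$, and the iterates are unchanged under $f\mapsto Af$.

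No continuity of $f$ is used in Section 3, so inexact values are covered. An error $r(x)$ with $\|SPr(x)\|\le\theta\|SPf(x)\|$ changes $q$ to $q+\theta(1+q)$. Theorem 3.2 applies as long as this number is below $1$.

Theorem 5.1 concerns the weak condition (1.3). Its maps are smooth, but they are not claimed to satisfy (1.2). Under (1.2) with constant $L$, we have shown only that the best radius lies between $1/(CL)$ and $1/L$.

Two further questions remain open here. The first is whether polynomial arithmetic cost is possible up to the radius $1/(CL)$. The second is whether a polynomial evaluation bound holds for fixed $q$ when the norm is entirely unknown, rather than known up to the matrix $S$.

## References

[1] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[2] J. Chen, W. Li, Convergence behaviour of inexact Newton methods under weak Lipschitz condition, J. Comput. Appl. Math. 191 (2006) 143–164.

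[3] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, in: Proc. 56th ACM Symposium on Theory of Computing, 2024.

[4] J.A. Clarkson, The von Neumann–Jordan constant for the Lebesgue spaces, Ann. of Math. 38 (1937) 114–115.

[5] K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

[6] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[7] O.P. Ferreira, M.L.N. Gonçalves, Local convergence analysis of inexact Newton-like methods under majorant condition, Comput. Optim. Appl. 48 (2011) 1–21.

[8] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[9] S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, in: Proc. 66th IEEE Symposium on Foundations of Computer Science, 2025.

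[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[11] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[12] R. Jiang, A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, arXiv:2410.02626, 2024.

[13] D. Lin, H. Ye, Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974, 2021.

[14] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

[15] B. Morini, Convergence behaviour of inexact Newton methods, Math. Comp. 68 (1999) 1605–1613.

[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[17] R. Rado, A theorem on general measure, J. London Math. Soc. 21 (1946) 291–300.

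[18] K. Sikorski, C.W. Tsay, H. Woźniakowski, An ellipsoid algorithm for the computation of fixed points, J. Complexity 9 (1993) 181–200.

[19] J.F. Traub, H. Woźniakowski, Optimal radius of convergence of interpolatory iterations for operator equations, Aequationes Math. 21 (1980) 159–172.

[20] X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, IMA J. Numer. Anal. 20 (2000) 123–134.

[21] X. Wang, C. Li, Convergence of Newton's method and uniqueness of the solution of equations in Banach spaces II, Acta Math. Sin. (Engl. Ser.) 19 (2003) 405–412.
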